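# A SHORT PROOF OF THE CONVERGENCE OF MODIFIED RELAXATION METHODS FOR CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Křížek [6], following work of Ostrowski [8] and Schechter [10], [11], studied relaxed block Newton steps for minimizing a function with positive definite Hessian. Under conditions which make each step a descent step, he stated three convergence theorems, for the residual, free and almost cyclic orders. Each has its own argument by accumulation points, and two further arguments give the linear rates. The last two proofs are only outlined, and the decisive step for the free order is omitted.

We prove all three theorems, with their rates, by one argument. The main point is Lemma 5.1: any run of descent steps which visits every coordinate contains a step whose block residual is at least a fixed fraction of the whole residual at the start of the run. The fraction does not depend on the length of the run. The free and almost cyclic orders thus reduce to the easy estimate for the residual order. We need no subsequences of iterates, no tail sums and no summation of step lengths.

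Two points in the statements of [6] need correction. First, the minimum must be assumed to exist (Remark 2.1). Second, the series in the first assertion of its Theorem 4.1 must contain $\mu_k^2$ in place of $\mu_k$, since the printed version is false (Remark 4.1). With the minimum assumed to exist, all the other assertions of the three theorems are proved under the printed hypotheses or weaker ones.

The closest precedents for Lemma 5.1 concern relaxed projections. Güntürk and Thao [4, Lemma 3.3 and Proposition 3.6] obtained a bound of this kind for subspaces, again independent of the length of the run; see also [1, Proposition 3.1]. Szwarc [12] used compactness to obtain a qualitative version for convex sets, together with a series criterion like that of our Theorem 5.1. Those proofs use properties of projections which our steps lack, and inequality (5.2) takes their place.

Comparing block residuals with the residual at the start of a cycle is the method of Beck and Tetruashvili [2]. They add up step lengths, so their constant grows with the length of the cycle and does not cover the free order. For the classical theory of coordinate relaxation see [3] and [7, §14.6]. Lemma 3.2 is a shortened form of Křížek's calculation, and Lemma 3.3 and Section 4 are the standard use of Polyak's inequality [9], [5]. No result of these works is used without proof.

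## 2. NOTATIONS AND DEFINITIONS

Let $f$ be twice continuously differentiable on an open set $D\subset\mathbb R^n$, with gradient $r$ and Hessian $H$. We write $(\cdot\mid\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and put $Z=\{1,\dots,n\}$. For $g\subset Z$, the symbols $u[g]$ and $W[g]$ denote the corresponding subvector and principal submatrix.

A *relaxation process* consists of a point $x_0$, real $n\times n$ matrices $Q_k$ and blocks $g_k\subset Z$, for $k\ge0$. With
$$r'_k=r(x_k)[g_k],\qquad H_k=H(x_k)[g_k],\qquad Q'_k=Q_k[g_k],$$
its iterates are given by
$$x_{k+1}[g_k]=x_k[g_k]-H_k^{-1}Q'_kr'_k,\qquad x_{k+1}[Z\setminus g_k]=x_k[Z\setminus g_k].\tag{2.1}$$
An empty block leaves the iterate unchanged, and empty vectors and matrices have norm zero.

The following assumptions (a)–(e) are in force throughout.

**(a)** The set $G\subset D$ is convex, $x_0\in G$, and $H$ is positive definite on $G$.

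**(b)** The level set $L=\{x\in D: f(x)\le f(x_0)\}$ lies in $G$.

**(c)** Every point within distance $b$ of some point of $L$ lies in $G$, where
$$b=2\sup_{x\in L}\|r(x)\|\,\lambda_{\max}(H(x))^{1/2}\,\lambda_{\min}(H(x))^{-3/2}.$$

**(d)** The function $f$ attains its minimum over $G$ at a point $\hat x$.

For $x_k\in L$, let $|v|=(v\mid H_k^{-1}v)^{1/2}$, and let $|W|$ be the induced matrix norm. The dependence of these norms on $k$ is not displayed. Put
$$Y_k=\{y\in D:\ |(y-x_k)[g_k]|\le2|H_k^{-1}|\,|r'_k|,\ \ (y-x_k)[Z\setminus g_k]=0\},$$
$$E_k(y)=I-H(y)[g_k]\,H_k^{-1}.$$
Let $\alpha_k$ be the supremum of $|E_k(y)|$ over $Y_k$, and let $\alpha_k^0$ be its supremum over those $y\in Y_k$ with $f(y)\le f(x_k)$.

**(e)** Whenever $x_k$ is defined and lies in $L$, a number $\varkappa_k\in[0,1]$ is given such that
$$|I-Q'_k|^2\le1-\varkappa_k,\qquad \alpha_k|Q'_k|^2\le\varkappa_k.$$

Finally, set
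$$\beta_k=\varkappa_k-\alpha_k^0|Q'_k|^2\in[0,1],\qquad d_k=f(x_k)-f(\hat x).$$

**Remark 2.1.** Assumptions (a)–(c) are the standing assumptions of [6], and (e) is its set of conditions of monotonicity. Assumption (d) is implicit there: the theorems speak of the solution, and the proofs take $L$ to be compact. It does not follow from the others. Take $f(x)=\exp x$ on $D=G=\mathbb R$, with $g_k=\{1\}$, $Q_k=1/4$ and $\varkappa_k=7/16$. Then $Y_k=[x_k-2,x_k+2]$, $\alpha_k=\exp 2-1<7$ and $\alpha_k^0<1$. So (e) holds and $\beta_k>3/8$, but $x_k=x_0-k/4$.

## 3. LEMMAS ON THE MONOTONICITY

**Lemma 3.1.** *The minimizer $\hat x$ is unique, $r(\hat x)=0$, and $L$ is convex and compact.*

*Proof.* By (a), $f$ is strictly convex on $G$. Hence $\hat x$ is unique and, by (b), $L$ is convex. By (b) again, $\hat x$ minimizes $f$ on the open set $D$, so $r(\hat x)=0$.

If $b=0$, then $r$ vanishes on $L$, and $L=\{\hat x\}$. If $b>0$, the closure of $L$ lies in $G$ by (c), so $L$ is closed. If $L$ were unbounded, it would contain a ray issuing from $\hat x$. On this ray $f$ would be convex and bounded above, hence nonincreasing, contrary to uniqueness. ∎

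All eigenvalues of $H(x)$ for $x\in L$ therefore lie in one interval $[\lambda,\Lambda]$ with $\lambda>0$. For $x,y\in L$, Taylor's formula gives
$$f(x)-f(y)+\tfrac\lambda2\|x-y\|^2\le(r(x)\mid x-y),\qquad \|r(x)-r(y)\|\le\Lambda\|x-y\|.\tag{3.1}$$
Applying the first inequality to the pairs $(\hat x,x)$ and $(x,\hat x)$, we get
$$\tfrac\lambda2\|x-\hat x\|^2\le f(x)-f(\hat x)\le\tfrac1{2\lambda}\|r(x)\|^2\qquad(x\in L).\tag{3.2}$$

**Lemma 3.2.** *All iterates are defined and lie in $L$, and*
$$d_k-d_{k+1}\ge\frac{\beta_k}{2\Lambda}\|r'_k\|^2\ge0.\tag{3.3}$$

*Proof.* Suppose inductively that $x_k\in L$ and, to exclude a trivial case, that $g_k\ne\emptyset$. Write $A=H_k$, $u=r'_k$ and $v=Q'_ku$. The eigenvalues of $A$ lie between the extreme eigenvalues of $H(x_k)$, and $|A^{-1}|=1/\lambda_{\min}(A)$. Hence every $y\in\mathbb R^n$ satisfying the two conditions in the definition of $Y_k$ obeys
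$$\|y-x_k\|\le2\lambda_{\max}(A)^{1/2}\lambda_{\min}(A)^{-3/2}\|u\|\le b,$$
and so lies in $G$. By (e) we have $|Q'_k|\le2$, whence $|A^{-1}v|\le2|A^{-1}|\,|u|$. Thus the segment $[x_k,x_{k+1}]$ lies in $Y_k\subset G$.

For some $w$ on this segment, Taylor's formula and (e) give
$$\begin{aligned}
2\bigl(f(x_k)-f(x_{k+1})\bigr)&=2(u\mid A^{-1}v)-(A^{-1}v\mid H(w)[g_k]A^{-1}v)\\
&=|u|^2-|u-v|^2+(A^{-1}v\mid E_k(w)v)\\
&\ge\bigl(\varkappa_k-|E_k(w)|\,|Q'_k|^2\bigr)|u|^2.
\end{aligned}$$
Since $|E_k(w)|\le\alpha_k$, the last expression is nonnegative, so $f(x_{k+1})\le f(x_k)$ and $x_{k+1}\in L$. By convexity $f(w)\le f(x_k)$, so in fact $|E_k(w)|\le\alpha_k^0$. The last expression is therefore at least $\beta_k|u|^2\ge\beta_k\|u\|^2/\Lambda$. ∎

**Lemma 3.3.** *If $p\le k$, $\theta\ge0$ and $\|r'_k\|^2\ge\theta\|r(x_p)\|^2$, then*
$$d_{k+1}\le d_p\exp(-\theta\beta_k\lambda/\Lambda).$$

*Proof.* By (3.3) and (3.2),
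$$d_{k+1}\le d_p-\frac{\theta\beta_k}{2\Lambda}\|r(x_p)\|^2\le(1-\theta\beta_k\lambda/\Lambda)\,d_p.$$
Now use $1-t\le\exp(-t)$. ∎

By (3.2), $\|x_k-\hat x\|_\infty^2\le2d_k/\lambda$. It is therefore enough to estimate $d_k$, and for each order we need only find steps to which Lemma 3.3 applies.

## 4. RESIDUALLY ORDERED RELAXATION METHOD

For each $k$, let there be given a finite covering $\{h_j^{(k)}\}_j$ of $Z$, a number $\mu_k\in[0,1]$ and a norm $N_k$ on $\mathbb R^n$. The *limit quotient* of $N_k$ is $\delta_k=\delta'_k/\delta''_k\in(0,1]$, where the positive numbers $\delta'_k,\delta''_k$ satisfy
$$\delta'_kN_k(x)^2\le\|x\|^2\le\delta''_kN_k(x)^2\qquad(x\in\mathbb R^n).$$
Let $r_k^{(j)}$ agree with $r(x_k)$ on $h_j^{(k)}$ and vanish elsewhere. The process is *residually ordered* if, for every $k$, we have $g_k=h_\tau^{(k)}$ for some $\tau$ with
$$N_k(r_k^{(\tau)})\ge\mu_k\max_jN_k(r_k^{(j)}).\tag{4.1}$$
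In [6] the smallest or the greatest such $\tau$ is taken, and the number of sets in the coverings is bounded. We need neither restriction.

**Theorem 4.1.** *Let (a)–(e) hold and let the process be residually ordered. Then*
$$d_k\le d_0\exp\Bigl(-\frac{\lambda}{n\Lambda}\sum_{j<k}\beta_j\delta_j\mu_j^2\Bigr).\tag{4.2}$$
*In particular, $x_k\to\hat x$ if $\sum\beta_k\delta_k\mu_k^2=\infty$. If $\beta_k\delta_k\mu_k\ge\gamma>0$ for all $k$, then $\|x_k-\hat x\|_\infty=O(\eta^k)$ for some $\eta\in(0,1)$.*

*Proof.* Some set of the covering contains the index of a component of $r(x_k)$ of largest modulus. Hence (4.1) gives
$$\|r'_k\|^2\ge\delta_k\mu_k^2\max_j\|r_k^{(j)}\|^2\ge\frac{\delta_k\mu_k^2}{n}\|r(x_k)\|^2.$$
Lemma 3.3 with $p=k$, applied at every step, yields (4.2). If $\beta_k\delta_k\mu_k\ge\gamma$, then $\mu_k\ge\gamma$, so every term of the sum is at least $\gamma^2$. We may then take $\eta=\exp(-\lambda\gamma^2/(2n\Lambda))$. ∎

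**Remark 4.1.** The series printed in [6] is $\sum\beta_k\delta_k\mu_k$. This is the right series if the norms in (4.1) are squared, which amounts to replacing $\mu_k$ by $\mu_k^{1/2}$ above. With (4.1) as printed, no exponent $a\in(0,2)$ can replace $2$, as the following example shows.

Take $f(x)=\frac12\|x\|^2$ on $D=G=\mathbb R^2$, $x_0=(0,1)$, and the Euclidean norm for every $N_k$. Then $\alpha_k=0$, $\beta_k=\varkappa_k$ and $\delta_k=1$. Put $t_j=(j+1)^{-1/a}$, and let $R_j$ be the rotation taking $(0,1)$ to $(t_j,1)/\sqrt{1+t_j^2}$.

- At step $2j$, use the covering $\{Z\}$, with $\mu_{2j}=1$, $Q_{2j}=I-R_j$ and $\varkappa_{2j}=0$. Then $x_{2j+1}=R_jx_{2j}$.
- At step $2j+1$, use the covering by $\{1\}$ and $\{2\}$, with $\mu_{2j+1}=t_j$, $Q_{2j+1}=I$ and $\varkappa_{2j+1}=1$. Choose the block $\{1\}$, listing it first or last as the rule for $\tau$ requires. This step annuls the first coordinate.

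By induction, $x_{2j}=(0,\rho_j)$ with $\rho_j=\prod_{i<j}(1+t_i^2)^{-1/2}$, and (4.1) holds at every step. Assumptions (a)–(e) hold, and $\sum\beta_k\delta_k\mu_k^a=\sum(j+1)^{-1}=\infty$. But $\sum t_j^2<\infty$, so $\rho_j$ has a positive limit and $x_k$ does not tend to $\hat x=0$.

## 5. FREELY ORDERED RELAXATION METHOD

An interval of integers $[p,q)$ is a *sweep* if $g_p\cup\dots\cup g_{q-1}=Z$. The process is *freely ordered* if each $i\in Z$ belongs to infinitely many blocks $g_k$. Equivalently, there are integers $0=k_0<k_1<\cdots$ such that every $[k_j,k_{j+1})$ is a sweep. Put
$$K=2\Lambda/\lambda,\qquad c=\frac\lambda\Lambda\,(1+K)^{-2n}.$$

**Lemma 5.1.** *Every sweep $[p,q)$ contains an index $k$ such that*
$$\|r(x_p)\|\le(1+K)^n\|r'_k\|.\tag{5.1}$$

*Proof.* Let $t_i$ be the first $k\ge p$ with $i\in g_k$, and number the coordinates so that $t_1\le\dots\le t_n<q$. Let $\varepsilon=\max_i\|r'_{t_i}\|$. Let $S_i$ be the sum of the moduli of the first $i$ components of $r(x_p)$, with $S_0=0$.

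The points $x_p$ and $x_{t_i}$ differ only in the first $i-1$ coordinates, and $f(x_{t_i})\le f(x_p)$. So (3.1) gives
$$\tfrac\lambda2\|x_p-x_{t_i}\|^2\le(r(x_p)\mid x_p-x_{t_i})\le S_{i-1}\|x_p-x_{t_i}\|,$$
and hence
$$\|r(x_p)-r(x_{t_i})\|\le\Lambda\|x_p-x_{t_i}\|\le KS_{i-1}.\tag{5.2}$$
Since $i\in g_{t_i}$, the $i$-th component of $r(x_{t_i})$ has modulus at most $\varepsilon$. By (5.2), that of $r(x_p)$ has modulus at most $\varepsilon+KS_{i-1}$. Thus $S_i\le\varepsilon+(1+K)S_{i-1}$, and
$$\|r(x_p)\|\le S_n\le\frac{(1+K)^n-1}{K}\,\varepsilon\le(1+K)^n\varepsilon.\qquad∎$$

**Theorem 5.1.** *Let (a)–(e) hold. Let $0=k_0<k_1<\cdots$ divide the process into sweeps, and put $\chi_j=\min\{\beta_k:k_j\le k<k_{j+1}\}$. Then*
$$d_k\le d_0\exp\Bigl(-c\sum_{j<m}\chi_j\Bigr)\qquad\text{for }k\ge k_m.\tag{5.3}$$
*Hence $x_k\to\hat x$ if $\sum\chi_j=\infty$. In particular, every freely ordered process with $\beta_k\ge\beta>0$ for all $k$ converges to $\hat x$.*

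*Proof.* In the sweep $[k_j,k_{j+1})$, choose $k$ by Lemma 5.1. Lemma 3.3 with $p=k_j$ and $\theta=(1+K)^{-2n}$ gives
$$d_{k_{j+1}}\le d_{k+1}\le d_{k_j}\exp(-c\chi_j).$$
Iterating this and using the monotonicity of $d_k$, we obtain (5.3). ∎

**Remark 5.1.** The last assertion is Theorem 5.1 of [6], without its further hypothesis that the smallest singular values of the matrices $Q'_k$ be bounded away from zero.

## 6. ALMOST CYCLIC RELAXATION METHOD

The process is *$s$-almost cyclic* if every interval $[k,k+s)$ is a sweep.

**Theorem 6.1.** *Let (a)–(e) hold, let the process be $s$-almost cyclic, and put $\chi_j=\min\{\beta_k:sj\le k<s(j+1)\}$. If $\sum\chi_j=\infty$, then $x_k\to\hat x$. If $\beta_k\ge\beta>0$ for all $k$, then*
$$\|x_k-\hat x\|_\infty=O(\eta^k),\qquad \eta=\exp\bigl(-c\beta/(2s)\bigr)\in(0,1).$$

*Proof.* Apply Theorem 5.1 with $k_j=sj$. In the second case, (5.3) and (3.2) give
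$$\|x_k-\hat x\|_\infty^2\le(2d_0/\lambda)\exp(-c\beta\lfloor k/s\rfloor).\qquad∎$$

**Remark 6.1.** In [6] the minimum defining $\chi_j$ is taken over the larger range $sj\le k\le sj+s+1$, so the hypothesis there implies ours. The cyclic method and the modified Newton method ($g_k=Z$, $s=1$) are special cases.

**Remark 6.2.** The constant $c$ is exponentially small in $n$. This is no loss against [6], whose theorems assert only the existence of $\eta$. For cyclic gradient steps, the method of [2] gives better constants.

## References

[1] *Bauschke, H. H., Tung, T. T.:* Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544 (2026).

[2] *Beck, A., Tetruashvili, L.:* On the convergence of block coordinate descent type methods. SIAM J. Optim. *23* (2013), 2037–2060.

[3] *Elkin, R. M.:* Convergence theorems for Gauss–Seidel and other minimization algorithms. Technical Report 68-59, University of Maryland, 1968.

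[4] *Güntürk, C. S., Thao, N. T.:* Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516 (2019).

[5] *Karimi, H., Nutini, J., Schmidt, M.:* Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636 (2016).

[6] *Křížek, M.:* On the convergence of modified relaxation methods for extremum problems. Aplikace matematiky *20* (1975), 359–371.

[7] *Ortega, J. M., Rheinboldt, W. C.:* Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York, 1970.

[8] *Ostrowski, A. M.:* On the linear iteration procedures for symmetric matrices. Rend. Mat. e Appl. (V) *14* (1955), 140–163.

[9] *Polyak, B. T.:* Gradient methods for minimizing functionals (Russian). Zh. Vychisl. Mat. Mat. Fiz. *3* (1963), 643–653.

[10] *Schechter, S.:* Iteration methods for nonlinear problems. Trans. Amer. Math. Soc. *104* (1962), 179–189.

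[11] *Schechter, S.:* Relaxation methods for convex problems. SIAM J. Numer. Anal. *5* (1968), 601–612.

[12] *Szwarc, R.:* Convergence of weighted averages of relaxed projections. arXiv:0709.2245 (2007).

## Summary

Křížek's convergence theorems for residually ordered, freely ordered and almost cyclic modified relaxation are derived from one contraction estimate. We use his assumptions on the Hessian, the level set and the relaxation matrices, and we assume that the minimum exists. The free and almost cyclic cases follow from a short lemma which finds, in a sweep of any length, one step with a large block residual. His series criterion for the residual order is shown to be false as printed and is proved with the exponent of $\mu_k$ corrected to $2$, which cannot be lowered.
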